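\documentclass[a4paper,11pt]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\tr}{tr}
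\DeclareMathOperator*{\osc}{osc}

\title{Optimal Rates of Convergence for Laplacian Semi-Supervised Learning over All Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Laplacian learning extends labels harmonically over a graph built from the data, and on standard graphs it degenerates when labels are scarce. We determine how much can be gained by building a different graph. Consider $n$ random points on the $d$-dimensional torus, labeled at rate $\beta$, and let $m=n\beta$. We prove that the smallest uniform error for $C^2$ label functions, over all weighted graphs chosen without knowing which points are labeled, has exact order
\[
\Big(\frac{\log m}{m}\Big)^{2/d}+\min\Big\{m^{-1/(d-1)},\ \frac{n^{-2/d}}{\beta}\Big\}.
\]
The lower bound allows directed graphs, and an explicit undirected graph attains it. For $d\geq3$, every graph that is optimal at some label rate between $n^{-1/d}$ and $(\log n)^{-2}$ is inconsistent when $\beta\ll n^{-2/d}$. The threshold found by Calder, Slep\v{c}ev and Thorpe for random geometric graphs is therefore forced by accuracy alone. With finitely many labels, spikes can be avoided by a choice of graph if and only if the data space has topological dimension at most one. Otherwise every sequence of graphs has spikes of height at least $1/2$. For $p$-Laplacian learning they can be avoided if and only if $p$ exceeds the topological dimension.
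\end{abstract}

\section{Introduction}

In many learning problems data are plentiful but labels are costly. Semi-supervised methods compensate for the missing labels by using the shape of the whole data set. Graph-based methods do this in two stages: they encode the data in a weighted graph, and then spread the labels along its edges.

Let $\Omega_n=\{x_1,\dots,x_n\}$ be the data, let $w_{xy}\geq0$ be the edge weights, and suppose that a label function $g$ is observed on $\Gamma\subset\Omega_n$. Laplacian learning, due to Zhu, Ghahramani and Lafferty~\cite{ZGL}, returns the solution of
\begin{equation}\label{eq:BVP}
\left\{\begin{aligned}
\cL u(x):=\sum_{y}w_{xy}\big(u(x)-u(y)\big)&=0&&\text{if }x\in\Omega_n\setminus\Gamma,\\
u(x)&=g(x)&&\text{if }x\in\Gamma.
\end{aligned}\right.
\end{equation}
We denote it by $H_\Gamma g$. If $X_k$ is the random walk that steps from $x$ to $y$ with probability proportional to $w_{xy}$, and $\tau=\inf\{k\geq0:X_k\in\Gamma\}$, then
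\begin{equation}\label{eq:rep}
H_\Gamma g(x)=\E_x[g(X_\tau)].
\end{equation}

With few labels, the solution on the usual graphs is almost constant apart from spikes at the labels~\cite{NSZ,ElA}. Calder, Slep\v{c}ev and Thorpe~\cite{CST} located this transition for random geometric graphs with length scale $\eps$ and label rate $\beta$. Under suitable lower bounds on $\eps$, they proved degeneracy for $\beta\ll\eps^2$ and consistency for $\beta\gg\eps^2$, with error $O(\eps\beta^{-1/2})$ up to logarithms. In dimension $d$ the length scale cannot go below $n^{-1/d}$, so these graphs need at least about $n^{1-2/d}$ labels.

Many remedies have been proposed. Some change the equation, to a $p$-Laplacian with $p>d$~\cite{ElA,ST,Calder,CD}, a power of the Laplacian~\cite{ZB}, or a Poisson equation~\cite{CCTS}. Others change the weights around the labeled points~\cite{SOZ,CS}. The negative results that motivate these methods concern particular families of graphs. They leave open whether the fault lies with Laplacian learning or with the graph, which the user is free to choose.

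In this paper we optimize over all graphs. The only restriction is that the graph is built without knowing which points are labeled. With $m=n\beta$ expected labels on the $d$-dimensional torus, we prove that
\begin{equation}\label{eq:main}
\inf_{\text{graphs}}\ \sup_{\|g\|_{C^2}\leq1}\ \E\max_{\Omega_n}|H_\Gamma g-g|\ \asymp\
\Big(\frac{\log m}{m}\Big)^{2/d}+\min\Big\{m^{-1/(d-1)},\ \frac{n^{-2/d}}{\beta}\Big\}
\end{equation}
for all $d\geq2$ and all $m$ between a constant and $n/2$. For $d\geq3$ and $\beta\leq n^{-1/d}$ the optimal rate is thus $m^{-1/(d-1)}$. This is polynomially better than the nearest neighbor rule, and polynomially worse than piecewise linear interpolation of the labels. We also show that a graph which is optimal at one label rate must fail below an explicit lower rate, and we recover the threshold $n^{-2/d}$ in this way. Finally, for finitely many labels, we characterize the data spaces on which some graph avoids spikes. The answer depends only on topological dimension.

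The exponent in \eqref{eq:main} has a short explanation. Suppose the error is $\delta$. Applying the harmonic extension of the coordinate functions to the walk gives a martingale that stays within $\delta$ of the walk and has quadratic variation $O(\delta)$. Such a martingale meets $O(1/\delta)$ cubes of side $\delta$, of total volume $O(\delta^{d-1})$. The walk does not know where the labels are, so this volume must be at least of order $1/m$. Testing a positive operator on a few trigonometric functions goes back to Korovkin~\cite{Kor}, and we count data points along the walk as one does for greedy lattice animals~\cite{CGGK}. The matching graph connects the data through auxiliary anchor points, an idea used for scalability by Liu, He and Chang~\cite{LHC}.

The result on spikes follows from an impossibility theorem for abstract interpolation rules, whose axioms resemble those of Caselles, Morel and Sbert~\cite{CMS}. For symmetric quadratic energies, a link with topological dimension was conjectured by Hinz and Teplyaev~\cite[Remark 5.2]{HT}. Directed graphs and abstract rules have no energy, so we use a bound on the range of an arbitrary bounded planar martingale. Range bounds for particular martingales, the balanced excited random walks, appear in~\cite{AHR,Qin}. Our proof uses the Monge--Amp\`ere equation. Its use in estimating stochastic integrals is due to Krylov~\cite{Kry}, and logarithmic bounds for the Green's function of its linearization, based on~\cite{CG}, are in~\cite{Le}.

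Section~\ref{sec:main} gives the setting and the results. The well-posedness results are proved in Section~\ref{sec:well} and the ill-posedness results in Section~\ref{sec:ill}. Section~\ref{sec:conc} concludes, and Appendix~\ref{sec:app} states the background results we use.

\section{Setting and Main Results}\label{sec:main}

A \emph{graph} on a finite set is a matrix $W=(w_{xy})$ of nonnegative weights such that every vertex can be reached from every other along edges of positive weight. It is \emph{undirected} if $W$ is symmetric. We assume no symmetry, sparsity or locality unless we say so. Problem \eqref{eq:BVP} has a unique solution when $\Gamma\neq\emptyset$, and we set $H_\emptyset g=0$.

We consider two models for the labels. The first uses the following assumptions.
\begin{enumerate}
\item[\bf(A1)] Let $d\geq2$ and $\Omega=\R^d/\Z^d$. The points $x_1,\dots,x_n$ are \emph{i.i.d.}\ with a density $\rho$ satisfying $0<\rho_{\min}\leq\rho\leq\rho_{\max}<\infty$.
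\item[\bf(A2)] The graph $W$ on $\Omega_n$ is a measurable function of $(x_1,\dots,x_n)$. This function may depend on $n$, $\rho$ and the label rate.
\end{enumerate}
\begin{description}
\item[Model A.] Each point belongs to $\Gamma$ with probability $\beta\in(0,\frac12]$, independently of the other choices and of the data.
\end{description}
This is Model 1 of~\cite{CST} with every point eligible for a label. We write $m=n\beta$ and define
\[
\cR(W,\beta)=\sup_{\|g\|_{C^2(\Omega)}\leq1}\E\max_{x\in\Omega_n}|H_\Gamma g(x)-g(x)|,
\qquad
\vt=\vt(n,\beta)=\min\Big\{m^{-\frac1{d-1}},\ \frac{n^{-2/d}}{\beta}\Big\}.
\]
The minimum equals its first term if $\beta\leq n^{-1/d}$, and its second term otherwise. In {\bf Model A} the constants $C,c,m_0>0$ depend only on $d$, $\rho_{\min}$ and $\rho_{\max}$, and may change from line to line.

The second model is deterministic, and allows a general data space.
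\begin{enumerate}
\item[\bf(A3)] $\Omega$ is a compact connected metric space with more than one point. The sets $\Omega_n\subset\Omega$ are finite, and $\max_{x\in\Omega}\dist(x,\Omega_n)\to0$.
\end{enumerate}
\begin{description}
\item[Model B.] Two distinct points $a,b\in\Omega_n$ receive the labels $0$ and $1$.
\end{description}
Given a graph $W_n$ on $\Omega_n$, let $u_n^{a,b}$ solve \eqref{eq:BVP} with these labels. This is the case $p=2$. For $p\in(1,\infty)\setminus\{2\}$ we require $W_n$ to be undirected, and let $u_n^{a,b}$ minimize
\[
\cE_n(u)=\sum_{x,y\in\Omega_n}w_{xy}|u(x)-u(y)|^p\qquad\text{subject to }u(a)=0,\ u(b)=1.
\]
The \emph{spike height} of the sequence $(W_n)$ is
\[
\fs_p=\sup_{\sigma>0}\ \lim_{t\to0}\ \limsup_{n\to\infty}\ \max\big\{u_n^{a,b}(y):a,b,y\in\Omega_n,\ \dist(a,b)\geq\sigma,\ \dist(a,y)\leq t\big\},
\]
with $\max\emptyset=0$. Thus $\fs_p=0$ means that separated labels are attained continuously in the limit, wherever they are placed. We write $\dim\Omega$ for the topological (covering) dimension.

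\subsection{Well-posedness results}

\begin{theorem}[{\bf Model A, Upper bound}]\label{thm:upper}
Assume {\bf(A1)} and $m\geq m_0$. There is an undirected graph $W$ satisfying {\bf(A2)} such that
\[
\cR(W,\beta)\leq C\Big(\frac{\log m}{m}\Big)^{2/d}+C\vt(n,\beta).
\]
\end{theorem}

\begin{remark}
The graph is constructed in Section~\ref{sec:anchor} and does not use $\rho$. Its error tends to zero whenever $m\to\infty$, however large $n$ is.
\end{remark}

\begin{theorem}[{\bf Model B, Well-posed}]\label{thm:nospike}
Assume {\bf(A3)} and $\dim\Omega<p<\infty$. There is a sequence of undirected graphs with $\fs_p=0$.
\end{theorem}

\subsection{Ill-posedness results}

Our main result is that no graph improves on Theorem~\ref{thm:upper}.

\begin{theorem}[{\bf Model A, Lower bound}]\label{thm:lower}
Assume {\bf(A1)} and $m\geq m_0$. Every graph $W$ satisfying {\bf(A2)} has
\[
\cR(W,\beta)\geq c\Big(\frac{\log m}{m}\Big)^{2/d}+c\,\vt(n,\beta).
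\]
\end{theorem}

\begin{remark}
The proof uses only the $2d$ label functions $\cos2\pi x^i$ and $\sin2\pi x^i$, where $x^i$ are the coordinates of $x$. More smoothness therefore does not help. The bound also covers every method whose output $v$ satisfies $\cL v=0$ off $\Gamma$ (and is zero if $\Gamma=\emptyset$), since the maximum principle gives $\max|H_\Gamma g-g|\leq2\max|v-g|$. This includes soft label constraints and Poisson learning.
\end{remark}

The graph of Theorem~\ref{thm:upper} is tuned to the label rate, and the next result shows that this is necessary. For $d\geq3$ and $\beta_1\leq(\log n)^{-2}$, the optimal error at rate $\beta_1$ has order $\vt(n,\beta_1)$.

\begin{theorem}[{\bf Model A, Ill-posed}]\label{thm:threshold}
Assume {\bf(A1--2)} and $d\geq3$, and let $A\geq1$. There is $c_A>0$, depending only on $A,d,\rho_{\min},\rho_{\max}$, with the following property. Suppose that $n\beta_1\geq1/c_A$, $\beta_1\leq(\log n)^{-2}$ and $\cR(W,\beta_1)\leq A\,\vt(n,\beta_1)$. Then the same graph satisfies
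\[
\cR(W,\beta)\geq c_A\qquad\text{for all }\beta\leq c_A\,\beta_1\vt(n,\beta_1).
\]
\end{theorem}

\begin{remark}
If $\beta_1\geq n^{-1/d}$, then $\beta_1\vt(n,\beta_1)=n^{-2/d}$. This is the threshold $\eps^2$ of~\cite{CST} with $\eps$ equal to the spacing of the data, now obtained with no assumption on the form of the graph.
\end{remark}

Theorem~\ref{thm:nospike} is also sharp.

\begin{theorem}[{\bf Model B, Ill-posed}]\label{thm:spike}
Assume {\bf(A3)}.
\begin{enumerate}
\item[(i)] If $\dim\Omega\geq2$, every sequence of graphs, directed or not, has $\fs_2\geq\frac12$.
\item[(ii)] If $1<p\leq\dim\Omega$, every sequence of undirected graphs has $\fs_p\geq\eta_p$, where $\eta_p>0$ depends only on $p$.
\end{enumerate}
\end{theorem}

Complete graphs with equal weights have $\fs_2=\frac12$, so the constant in (i) is optimal. Part (i) comes from a statement that does not mention graphs. An \emph{interpolation rule} assigns to every nonempty finite $S\subset\Omega$ and every $f:S\to\R$ an extension $H_Sf:\Omega\to\R$ of $f$. For $f$ defined on a larger set, $H_Sf$ means $H_S(f|_S)$. Consider the following properties.
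\begin{enumerate}
\item[\bf(R1)] Linearity: $f\mapsto H_Sf$ is linear.
\item[\bf(R2)] Maximum principle: $\min_Sf\leq H_Sf\leq\max_Sf$.
\item[\bf(R3)] Self-consistency: $H_TH_Sf=H_Sf$ whenever $S\subset T$.
\item[\bf(R4)] Absence of spikes: $H_Sf$ is continuous at each point of $S$.
\end{enumerate}
Property {\bf(R3)} says that new labels which confirm the current prediction do not change it.

\begin{theorem}\label{thm:rule}
A space $\Omega$ as in {\bf(A3)} has an interpolation rule satisfying {\bf(R1--4)} if and only if $\dim\Omega\leq1$.
\end{theorem}

\begin{remark}
In dimension two or more, every cure for spikes must therefore give up one of {\bf(R1--3)}. The $p$-Laplacian gives up linearity, higher order Laplacians give up the maximum principle, and reweighting around the labels gives up self-consistency.
\end{remark}

\section{The Well-Posed Case}\label{sec:well}

We construct the optimal graph in Section~\ref{sec:anchor}, estimate a hitting probability in Section~\ref{sec:hit}, and prove Theorems~\ref{thm:upper} and~\ref{thm:nospike} in Section~\ref{sec:wellproofs}. For $1/r\in\mathbb N$ let $\Lambda=r\Z^d/\Z^d$. The sets $z+[0,r)^d$ with $z\in\Lambda$ are called \emph{$r$-cubes}.

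\subsection{The anchor graph}\label{sec:anchor}

We speak of Case I if $\beta\leq n^{-1/d}$ and of Case II otherwise. Let
\begin{equation}\label{eq:rstar}
r_*=\max\{m^{-1/(d-1)},n^{-1/d}\},\qquad\text{so that}\qquad \vt=r_*^{2-d}/m.
\end{equation}
The maximum is the first term in Case I and the second in Case II. Set $r=1/\lceil1/r_*\rceil$ and $\theta=mr^d$. Then
\begin{equation}\label{eq:scales}
\theta\leq1,\qquad r^2/\theta\leq C\vt,\qquad 1/(2m)\leq r\leq m^{-1/d}.
\end{equation}

To each data point $x\in z+[0,r)^d$ we assign a probability vector $\lambda_x$ on the corners of its cube and a number $\kappa_x>0$.
\begin{itemize}
\item In Case I, $\lambda_x$ is the point mass at $z$, and $\kappa_x=1$.
\item In Case II, $\lambda_x$ consists of the multilinear interpolation weights, so its barycenter is $x$. The data point of least index in a cube is the \emph{representative} of that cube. We set $\kappa_x=2^{-d-1}$ for representatives and $\kappa_x=2^{-d-1}/n$ for all other points.
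\end{itemize}
Write $Iv(x)=\sum_z\lambda_x(z)v(z)$. If $\|g\|_{C^2}\leq1$, then $|Ig-g|$ is at most $Cr$ in Case I and at most $Cr^2$ in Case II. In both cases
\begin{equation}\label{eq:interp}
\max_{\Omega_n}|Ig-g|\leq C\vt.
\end{equation}

We define an undirected graph on the disjoint union of $\Omega_n$ and $\Lambda$ by
\[
w_{xz}=\kappa_x\lambda_x(z),\qquad
w_{zz'}=1-\sum_{x\in\Omega_n}\kappa_x\lambda_x(z)\lambda_x(z')\quad\text{if }|z-z'|_\infty=r,
\]
where $x\in\Omega_n$ and $z,z'\in\Lambda$. All other weights vanish. The sum above is zero in Case I. In Case II it is at most $\frac14$, because $z$ is a corner of $2^d$ cubes and the $\kappa_x$ in one cube add up to at most $2^{-d}$. So the graph is connected.

Let $Pv(z)$ be the average of $v$ over $z+\{-r,0,r\}^d$. The correction in $w_{zz'}$ contributes $-\sum_x\kappa_x\lambda_x(z)(v(z)-Iv(x))$ to $\cL v(z)$. Hence
\begin{equation}\label{eq:L}
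\cL v(x)=\kappa_x\big(v(x)-Iv(x)\big),\qquad
\cL v(z)=3^d\big(v(z)-Pv(z)\big)+\sum_{x\in\Omega_n}\kappa_x\lambda_x(z)\big(Iv(x)-v(x)\big).
\end{equation}

Finally we eliminate the anchors. The block $\cL_{\Lambda\Lambda}$ of the Laplacian is symmetric, and by the strong maximum principle its inverse $G$ has positive entries. Let $W$ be the undirected graph on $\Omega_n$ with weights $\sum_{z,z'}w_{xz}G_{zz'}w_{z'y}$. Its Laplacian is the Schur complement of $\cL_{\Lambda\Lambda}$ in $\cL$. Laplacian learning on $W$ is therefore the restriction to $\Omega_n$ of Laplacian learning on the enlarged graph, and we work with the latter.

\subsection{Random walk bounds}\label{sec:hit}

Call a cube \emph{marked} if it contains a labeled point (Case I) or has a labeled representative (Case II). Every marked cube has a corner $z$ with $\kappa_x\lambda_x(z)^2\geq2^{-3d-1}$ for some $x\in\Gamma$. Choose one such corner for each marked cube, and let $B\subset\Lambda$ be the set of chosen corners. Let $Z_k$ be the walk on $\Lambda$ with transition operator $P$.

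\begin{lemma}\label{lem:hit}
For $m\geq m_0$ there is an integer $T$ with $r^2T\leq C\vt+C(\log m/m)^{2/d}$ such that, with probability at least $1-C/m$,
\[
\P_z(Z_k\in B\text{ for some }k<T)\geq c\qquad\text{for all }z\in\Lambda.
\]
\end{lemma}

\begin{proof}
Let $T=\lceil\theta^{-1}+(K\theta^{-1}\log m)^{2/d}\rceil$, where the constant $K\geq1$ is chosen below. The bound on $r^2T$ follows from \eqref{eq:scales}. In particular $r\sqrt T<\frac12$ for large $m$. The proof has two parts.

1. Let $b=\lceil\theta^{-1/d}\rceil$. In each box $z+[0,r\sqrt T]^d$ we can place
\[
J=\lfloor\sqrt T/(2b)\rfloor^d\geq c\,\theta T^{d/2}\geq cK\log m
\]
blocks of $b^d$ cubes, at mutual distance at least $br$. We claim that, with probability at least $1-C/m$, every box has at least $cJ$ blocks containing a marked cube.

Extend the data and their label indicators to an infinite \emph{i.i.d.}\ sequence. Mark the cubes using only the first $n'$ points, where $n'$ is an independent Poisson variable of mean $n/2$. These marks are independent. A cube of probability $q\geq\rho_{\min}r^d$ is marked with probability $1-e^{-mq/2}$ in Case I and $\beta(1-e^{-nq/2})$ in Case II. Both are at least $c\theta$, so each block contains a marked cube with probability at least $c$. By Hoeffding's inequality, a given box has fewer than $cJ$ such blocks with probability at most $m^{-cK}$. There are at most $(2m)^d$ boxes, and we fix $K$ so that $cK\geq d+1$. With probability at least $1-e^{-cn}$ we have $n'\leq n$, and then these cubes are also marked for the true sample. This proves the claim.

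2. Suppose the event in the claim holds, and fix $z$. Taking one point of $B$ from the closure of each of these blocks gives a $br$-separated set $B_z$ with $|B_z|\geq c\,\theta T^{d/2}$. Lift the box and the walk to $r\Z^d$, and let $V$ count the visits of the lifted walk to $B_z$ at times $k<T$. The lower bound in \eqref{eq:gauss}, used for $T/2\leq k<T$, gives
\[
\E_zV\geq cT^{1-d/2}|B_z|\geq c\,\theta T.
\]
Since $B_z$ is $br$-separated, the upper bound in \eqref{eq:gauss} gives, for every $y$,
\[
\E_yV\leq1+C\sum_{k=1}^{T}\big(k^{-d/2}+b^{-d}\big)\leq C\theta T.
\]
Here we used $\theta T\geq1$ and, when $d=2$, that $\log T\leq C\log m\leq C\theta T$. By the strong Markov property, $\P_z(V>0)\geq\E_zV/\max_y\E_yV\geq c$.
\end{proof}

\subsection{Proofs of well-posedness results}\label{sec:wellproofs}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\|g\|_{C^2}\leq1$. The error never exceeds $2$, so we may work on the event of Lemma~\ref{lem:hit}. There $\Gamma\neq\emptyset$. Let $u=H_\Gamma g$ on the enlarged graph, and let $\psi\geq0$ solve
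\[
\cL\psi=1\ \text{ on }\Lambda,\qquad\cL\psi=0\ \text{ on }\Omega_n\setminus\Gamma,\qquad\psi=0\ \text{ on }\Gamma.
\]
Define $\tilde g=g$ on $\Lambda$ and $\tilde g=Ig$ on $\Omega_n$. By \eqref{eq:L} and Taylor's formula, $\cL\tilde g=0$ on $\Omega_n$ and $|\cL\tilde g|\leq Cr^2$ on $\Lambda$. The maximum principle and \eqref{eq:interp} give $|u-\tilde g|\leq C\vt+Cr^2\psi$. Since $\psi\leq I\psi$ on $\Omega_n$, we obtain
\begin{equation}\label{eq:barrier}
\max_{\Omega_n}|u-g|\leq C\vt+Cr^2\max_\Lambda\psi.
\end{equation}

At unlabeled points $I\psi-\psi=0$, while $I\psi(x)-\psi(x)\geq\lambda_x(z)\psi(z)$ for $x\in\Gamma$. Therefore \eqref{eq:L} yields $(1+c\one_B)\psi\leq1+P\psi$ on $\Lambda$. Iterating $T$ times and applying Lemma~\ref{lem:hit},
\[
\psi(z)\leq T+\E_z\Big[\prod_{k<T}\big(1+c\one_B(Z_k)\big)^{-1}\Big]\max_\Lambda\psi\leq T+(1-c)\max_\Lambda\psi.
\]
Hence $\max_\Lambda\psi\leq CT$, and \eqref{eq:barrier} completes the proof.
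\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nospike}]
Choose $s\in(\dim\Omega,p)$ and set $\gamma=(p-s)/2$. Let $\varrho$ be the metric of Theorem~\ref{thm:dim}(ii), scaled to have diameter $1$. Choose sets $N_0\subset N_1\subset\dots\subset N_J=\Omega_n$ such that $N_j$ is a maximal subset of $\Omega_n$ with mutual $\varrho$-distances greater than $2^{-j}$. For each $j$, add the weight $2^{j\gamma}$ to every pair of points of $N_j$ at distance at most $3\cdot2^{-j}$. There are at most $C2^{js}$ such pairs, with $C$ independent of $n$. Comparing $u=u_n^{a,b}$ with $\varrho(a,\cdot)/\varrho(a,b)$ gives
\[
\cE_n(u)\leq C\varrho(a,b)^{-p}\sum_{j\geq0}2^{j(s+\gamma-p)}\leq C\varrho(a,b)^{-p}.
\]

For $x\in\Omega_n$ let $x^{(j)}$ be a nearest point of $N_j$. Then $x^{(j)}$ and $x^{(j+1)}$ are equal or joined at level $j+1$. As $N_0$ is a single point, the graph is connected. If $0<\varrho(a,y)\leq2^{-j}$, then $j<J$, and $a^{(j)}$ and $y^{(j)}$ are equal or joined at level $j$. Along an edge of level $i$, the function $u$ changes by at most $2^{-i\gamma/p}\cE_n(u)^{1/p}$. Summing along the chain from $a$ through $a^{(j)}$ and $y^{(j)}$ to $y$, we find
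\[
u_n^{a,b}(y)\leq C\varrho(a,y)^{\gamma/p}/\varrho(a,b).
\]
Compatible metrics on a compact space are uniformly equivalent, so $\fs_p=0$.
\end{proof}

\section{The Ill-Posed Case}\label{sec:ill}

Section~\ref{sec:sample} contains two estimates on the data. Section~\ref{sec:mart} bounds the region that a martingale can explore. We treat {\bf Model A} in Section~\ref{sec:proofA} and {\bf Model B} in Section~\ref{sec:proofB}.

\subsection{Estimates on random samples}\label{sec:sample}

We assume {\bf(A1)}. Two $r$-cubes are \emph{adjacent} if their closures meet, and connected families of cubes are defined accordingly.

\begin{lemma}\label{lem:count}
Let $nr^d\geq1$, $t\geq0$ and $1\leq i\leq n$. With probability at least $1-e^{-t}$, for all $\ell\geq1$, every connected family of $\ell$ $r$-cubes that covers $x_i$ contains at most $Cnr^d\ell+t$ data points.
\end{lemma}

\begin{proof}
Condition on $x_i$. The adjacency graph has degree at most $3^d$, so there are at most $C_0^\ell$ such families, with $C_0=C_0(d)$. The number $Y$ of data points in a given family satisfies $\E e^Y\leq\exp(1+2\rho_{\max}nr^d\ell)$. For large $C$, Markov's inequality gives $\P(Y>Cnr^d\ell+t)\leq(2C_0)^{-\ell}e^{-t}$. Now sum over the families and over $\ell$.
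\end{proof}

\begin{lemma}\label{lem:hole}
For $m\geq m_0$, with probability at least $\frac12$ some data point has distance at least $c(\log m/m)^{1/d}$ from $\Gamma$.
\end{lemma}

\begin{proof}
Partition $\Omega$ into $s$-cubes, where $c\log m\leq\rho_{\max}ms^d\leq\frac14\log m$. A cube of probability $q$ has no labeled point with probability $(1-\beta q)^n\geq e^{-2mq}\geq m^{-1/2}$. These events are pairwise negatively correlated, since $1-\beta q-\beta q'\leq(1-\beta q)(1-\beta q')$. The number of cubes without labels thus has mean at least $c\sqrt m/\log m$, and its variance is at most its mean.

With probability tending to one as $m\to\infty$, there is therefore such a cube, and there are at least $n/4$ unlabeled points. Given the indices and positions of the labeled points, the unlabeled points are \emph{i.i.d.}\ with density $\rho$. They all miss the concentric cube of side $s/3$ with probability at most $e^{-cns^d}\leq m^{-c}$.
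\end{proof}

\subsection{Martingale bounds}\label{sec:mart}

Define $\Phi:\R^d/\Z^d\to\R^{2d}$ by $\Phi(x)=(\cos2\pi x^i,\sin2\pi x^i)_{i=1}^d$. Then
\begin{equation}\label{eq:Phi}
|\Phi|^2=d,\qquad|\Phi(x)-\Phi(y)|\geq4\dist(x,y).
\end{equation}
Let $\Delta(\Gamma)=\max_{\Omega_n}|H_\Gamma\Phi-\Phi|$. For $0<\delta<1$ we call $\Gamma$ \emph{$\delta$-accurate} if $\Delta(\Gamma)\leq\delta$. Such a set is nonempty. In the next lemma the data, the graph and $\Gamma$ are fixed.

\begin{lemma}\label{lem:walk}
Let $\Gamma$ be $\delta$-accurate, let $x\in\Omega_n$, and set $v(x,\Gamma)=\E_x|\Phi(X_\tau)-\Phi(x)|^2$.
\begin{enumerate}
\item[(i)] We have $v(x,\Gamma)\leq2\sqrt d\,\delta$ and $\E_x\max_{k\leq\tau}|\Phi(X_k)-\Phi(x)|^2\leq C\delta$.
\item[(ii)] Let $r\geq\delta$ with $1/r\in\mathbb N$. There is a random variable $Q\geq0$ with $\E_xQ\leq v(x,\Gamma)$ such that $X_0,\dots,X_\tau$ are covered by a connected family of at most $C(1+Q/r^2)$ $r$-cubes.
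\end{enumerate}
\end{lemma}

\begin{proof}
Let $F=H_\Gamma\Phi$. Since $|\Phi|$ is constant, \eqref{eq:rep} gives
\[
v(x,\Gamma)=2\Phi(x)\cdot\big(\Phi(x)-F(x)\big)\leq2\sqrt d\,\delta.
\]
The process $M_k=F(X_{k\wedge\tau})$ is a bounded martingale, and $M_0$ is the mean of $M_\tau=\Phi(X_\tau)$. Hence $\E_x|M_\tau-M_0|^2\leq v(x,\Gamma)$. We also have $|M_k-\Phi(X_k)|\leq\delta$ for $k\leq\tau$, so Doob's maximal inequality proves (i).

For (ii), set $\sigma_0=0$ and
\[
\sigma_{i+1}=\tau\wedge\inf\{k>\sigma_i:|M_k-M_{\sigma_i}|\geq r\},\qquad a_i=|M_{\sigma_{i+1}}-M_{\sigma_i}|,\qquad Q=\sum_ia_i^2.
\]
Martingale increments are orthogonal, so $\E_xQ=\E_x|M_\tau-M_0|^2\leq v(x,\Gamma)$. By \eqref{eq:Phi}, $\dist(X_k,X_{\sigma_i})\leq(r+2\delta)/4<r$ for $\sigma_i\leq k<\sigma_{i+1}$, and $\dist(X_{\sigma_{i+1}},X_{\sigma_i})\leq a_i+r$. The piece $X_{\sigma_i},\dots,X_{\sigma_{i+1}}$ is therefore covered by a connected family of at most $C(1+a_i/r)$ cubes. For every piece but the last we have $a_i\geq r$, and this number is at most $Ca_i^2/r^2$. For the last piece it is at most $C(1+a_i^2/r^2)$. Consecutive families share a cube, so their union is connected.
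\end{proof}

In the plane, the argument for (ii) only shows that a bounded martingale visits $O(r^{-2})$ squares of side $r$, which is trivial. For {\bf Model B} we need the following improvement. It requires neither ellipticity nor small jumps.

\begin{proposition}\label{prop:planar}
There are absolute constants $C,r_0>0$ such that the following holds for $r\leq r_0$. For every martingale $(M_k)$ in the closed unit disc of $\R^2$, the expected number of squares $z+[0,r)^2$, $z\in r\Z^2$, that it visits is at most $Cr^{-2}/\log(1/r)$.
\end{proposition}

\begin{proof}
Let $D=B(0,4)$, and let $\mathcal Q$ be the set of squares that meet the closed unit disc. For $q\in\mathcal Q$ choose a smooth function $\nu_q$, compactly supported in the interior of $q$, with $0\leq\nu_q\leq1$ and $\int\nu_q=r^2/2$. For $\mathcal A\subset\mathcal Q$, let $\Psi_{\mathcal A}$ be the smooth convex solution of
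\[
\det\nabla^2\Psi_{\mathcal A}=1+\sum_{q\in\mathcal Q\setminus\mathcal A}\nu_q\ \text{ in }D,\qquad\Psi_{\mathcal A}=0\ \text{ on }\partial D,
\]
given by Theorem~\ref{thm:MA}. Comparison with $|y|^2-16$ shows that $-16\leq\Psi_{\mathcal A}\leq0$. By convexity, $|\nabla\Psi_{\mathcal A}|\leq16$ on $B(0,3)$. We claim that
\begin{equation}\label{eq:gain}
\Psi_{\mathcal A\cup\{q\}}(x)-\Psi_{\mathcal A}(x)\geq cr^2\log(1/r)\qquad\text{if }q\notin\mathcal A,\ x\in q,\ |x|\leq1.
\end{equation}
Let $\mathcal A_k$ be the set of squares visited up to time $k$. By \eqref{eq:gain} and Jensen's inequality,
\[
\Psi_{\mathcal A_k}(M_k)-cr^2\log(1/r)\,|\mathcal A_k|
\]
is a submartingale. So $cr^2\log(1/r)(\E|\mathcal A_k|-1)\leq16$ for all $k$, which gives the proposition. We prove \eqref{eq:gain} in three steps.

1. \emph{Linearization.} Write $\Psi=\Psi_{\mathcal A\cup\{q\}}$ and $f=\det\nabla^2\Psi\in[1,2]$. The cofactor matrix $U$ of $\nabla^2\Psi$ is smooth and positive definite on $\overline D$. Its rows are divergence free, $\det U=f$, and $\tr(U\nabla^2\Psi)=2f$. By the arithmetic-geometric mean inequality, and since $f=1$ on $q$,
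\[
-\Div\big(U\nabla(\Psi-\Psi_{\mathcal A})\big)=\tr(U\nabla^2\Psi_{\mathcal A})-2f\geq2\sqrt{f(f+\nu_q)}-2f\geq\nu_q/2.
\]
Let $\nu=2r^{-2}\nu_q$, a probability density, and let $w\geq0$ solve $-\Div(U\nabla w)=\nu$ in $D$ with $w=0$ on $\partial D$. The maximum principle gives $\Psi-\Psi_{\mathcal A}\geq r^2w/4$. It remains to show that $w(x)\geq c\log(1/r)$.

2. \emph{Sections.} Let $h(y)=\Psi(y)-\Psi(x)-\nabla\Psi(x)\cdot(y-x)\geq0$ and $S_t=\{h<t\}$. We have $|\nabla h|\leq32$ on $B(0,3)$, so $q\subset S_{64r}$. There is an absolute constant $t_0>0$ such that
\begin{equation}\label{eq:sections}
S_{t_0}\subset B(x,1),\qquad|S_t|\leq8\pi t\quad\text{for }t\leq t_0.
\end{equation}
These facts are classical (see~\cite{Fig}), and we recall the proofs.

Take $y'\in\partial B(x,1)$ and let $t=h(y')$. In orthonormal coordinates with $x=0$ and $y'=(1,0)$, convexity gives $0\leq h\leq t+32y_2$ on $[0,1]^2$. Convexity in $y_1$ then gives $\int_{1/4}^{3/4}h_{11}\,dy_1\leq8(t+32y_2)$. Since $h_{11}h_{22}\geq1$, the Cauchy--Schwarz inequality yields
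\[
\int_{1/4}^{3/4}h_{22}\,dy_1\geq\frac1{32(t+32y_2)}.
\]
Integrating over $y_2\in(0,1)$ and using the gradient bound, we get $\log(1+32/t)\leq C$. So $h$ is bounded below on $\partial B(x,1)$ by an absolute constant, which proves the inclusion.

By John's lemma, $S_t$ contains an ellipse $E$ with $|E|\geq|S_t|/4$. The convex quadratic with Hessian determinant $1$ that equals $t$ on $\partial E$ has minimum $t-|E|/(2\pi)$. By comparison it lies above $h\geq0$ in $E$. Hence $|E|\leq2\pi t$, and \eqref{eq:sections} follows.

3. \emph{A logarithmic test function.} Write $\cD(v,v')=\int_DU\nabla v\cdot\nabla v'$ and $\cD(v)=\cD(v,v)$. Let $L=\log(t_0/(64r))$, and take $r_0$ so small that $L>256\pi$. Define
\[
\varphi=\min\{L,\log_+(t_0/h)\},\qquad s=\max\{w(x),1\},\qquad\bar w=\min\{w,2s\}.
\]
The coarea formula, the divergence theorem and \eqref{eq:sections} give
\[
\cD(\varphi)=\int_{64r}^{t_0}\frac1{t^2}\int_{S_t}2f\,dy\,dt\leq32\pi L.
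\]
Also $\cD(\bar w)=\cD(w,\bar w)=\int\bar w\,\nu\leq2s$. Since $\det U\geq1$, we have $\det(\xi,\zeta)^2\leq(U\xi\cdot\xi)(U\zeta\cdot\zeta)$ for all $\xi,\zeta\in\R^2$. For $0<\ell<L$ the level set $\{\varphi=\ell\}$ is a smooth closed convex curve, so the coarea formula yields
\[
\int_0^L\osc_{\{\varphi=\ell\}}\bar w\;d\ell\leq\int_D|\det(\nabla\bar w,\nabla\varphi)|\leq\sqrt{64\pi sL}<\frac{sL}2.
\]
Thus there is $\ell\in(L/2,L)$ such that $\bar w$ oscillates by less than $s$ on the curve $\{\varphi=\ell\}=\partial S_t$.

Since $w$ is a supersolution, $\min_{\partial S_t}w\leq w(x)\leq s$. It follows that $w<2s$ on $\partial S_t$. As $\nu$ vanishes outside $S_t$, the maximum principle gives $w=\bar w$ there. The function $\varphi_\ell=\min\{\varphi,\ell\}$ equals $\ell$ on $S_t$, and so
\[
\frac L2<\ell=\int\varphi_\ell\,\nu=\cD(w,\varphi_\ell)=\cD(\bar w,\varphi_\ell)\leq\sqrt{64\pi sL}.
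\]
Hence $s>L/(256\pi)>1$. Therefore $w(x)=s\geq c\log(1/r)$.
\end{proof}

\subsection{Proofs for Model A}\label{sec:proofA}

Let $N$ be the number of distinct points visited by the walk up to time $\tau$. By {\bf(A2)}, given the data, the order in which the unstopped walk discovers the vertices is independent of $\Gamma$. For fixed data and any starting point we thus have $\P(N>k)=(1-\beta)^k$ for $k<n$. Taking $k=\lfloor1/(2\beta)\rfloor$, and also summing over $k$, we get
\begin{equation}\label{eq:geom}
\P\Big(N>\frac1{2\beta}\Big)\geq\frac12,\qquad\E N\leq\frac1\beta.
\end{equation}
Applying the definition of $\cR$ to the components of $\Phi$ gives
\begin{equation}\label{eq:Delta}
\E\Delta(\Gamma)\leq C\,\cR(W,\beta).
\end{equation}
For $0<\delta<1$ we let $r(\delta)$ be a number with $1/r(\delta)\in\mathbb N$ and
\[
\max\{\delta,n^{-1/d}\}\leq r(\delta)\leq2\max\{\delta,n^{-1/d}\}.
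\]

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\delta=20\,\E\Delta(\Gamma)>0$. By \eqref{eq:Delta} it suffices to bound $\delta$ from below, and we may assume $\delta<1$. The set $\Gamma$ is $\delta$-accurate with probability at least $19/20$. On that event, Lemma~\ref{lem:walk}(i) and \eqref{eq:Phi} give $\dist(x,\Gamma)^2\leq C\delta$ for all $x\in\Omega_n$. By Lemma~\ref{lem:hole},
\begin{equation}\label{eq:first}
\delta\geq c(\log m/m)^{2/d}.
\end{equation}

Let $r=r(\delta)$ and start the walk at $x_1$. With probability at least $17/20$, the set $\Gamma$ is $\delta$-accurate, the variable $Q$ of Lemma~\ref{lem:walk} is at most $40\sqrt d\,\delta$, and the event of Lemma~\ref{lem:count} holds with $i=1$ and $t=3$. In that case $N\leq Cnr^d(1+\delta/r^2)$. Comparing with \eqref{eq:geom}, we conclude that
\[
c\leq mr^d+m\delta r^{d-2}.
\]
By \eqref{eq:first} we have $n^{-2/d}\leq C\delta$, and hence $r^2\leq C\delta$. Therefore $\delta r^{d-2}\geq c/m$. If $\delta\geq n^{-1/d}$, this gives $\delta\geq cm^{-1/(d-1)}$. Otherwise it gives $\delta\geq cn^{1-2/d}/m=cn^{-2/d}/\beta$. In both cases $\delta\geq c\vt$, which together with \eqref{eq:first} proves the theorem.
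\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Write $m_1=n\beta_1$ and $\vt_1=\vt(n,\beta_1)$. Let $\Gamma_1$ and $\Gamma$ be label sets of rates $\beta_1$ and $\beta$. By \eqref{eq:Delta} we can take $\delta=CA\vt_1$ with $\delta\geq20\,\E\Delta(\Gamma_1)$. For large $m_1$ we have $\delta<1$. Let $\delta'=20\,\E\Delta(\Gamma)$. We must bound $\delta'$ from below, and may assume $\delta'<1$. Set $r=r(\delta)$.

By Markov's inequality and Lemma~\ref{lem:count}, the data have the following three properties with probability at least $1-\frac14-\frac14-\frac1n>0$.
\begin{itemize}
\item Given the data, $\Gamma_1$ is $\delta$-accurate with probability at least $4/5$.
\item Given the data, $\Gamma$ is $\delta'$-accurate with probability at least $4/5$.
\item The event of Lemma~\ref{lem:count} holds for all $i$ with $t=2\log n$.
\end{itemize}
We fix such data. The rest of the proof has three parts.

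1. Let $\Gamma'$ have the law of $\Gamma_1$ conditioned on being $\delta$-accurate, and run the walk from any $x$ until it hits $\Gamma'$. By \eqref{eq:geom} we have $\P(N>1/(2\beta_1))\geq\frac14$ and $\E N\leq2/\beta_1$. By Lemmas~\ref{lem:count} and~\ref{lem:walk}(ii),
\[
\beta_1N\leq Cm_1r^{d-2}Q+Cm_1r^d+2\beta_1\log n.
\]
We have $m_1r^d\leq C\max\{A^dm_1^{-1/(d-1)},\beta_1\}$ and $\beta_1\log n\leq1/\log m_1$. So the last two terms add up to at most $\frac14$ when $m_1$ is large in terms of $A$. Hence $Q\geq cr^{2-d}/m_1$ with probability at least $\frac14$. Moreover $r\leq CAr_*$, where $r_*$ is given by \eqref{eq:rstar} at rate $\beta_1$. It follows that
\begin{equation}\label{eq:v0}
\E\,v(x,\Gamma')\geq\E Q\geq v_0:=cA^{2-d}\vt_1\qquad\text{for all }x\in\Omega_n.
\end{equation}

2. Start the walk at $x_1$, and take independent copies $\Gamma'_1,\Gamma'_2,\dots$ of $\Gamma'$. Define
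\[
t_0=0,\qquad t_i=\inf\{k\geq t_{i-1}:X_k\in\Gamma_i'\},\qquad\xi_i=\Phi(X_{t_i})-\Phi(x_1).
\]
Condition on $\Gamma'_1,\dots,\Gamma'_i$ and on the walk up to time $t_i$. The increment $\xi_{i+1}-\xi_i$ then has mean of norm at most $\delta$, by accuracy, and second moment at least $v_0$, by \eqref{eq:v0}. Let $a=v_0/(4\delta)=cA^{1-d}$ and $J=\inf\{i:|\xi_i|\geq a\}$. On $\{i<J\}$ the conditional mean of $|\xi_{i+1}|^2-|\xi_i|^2$ is at least $v_0-2a\delta=v_0/2$. Since $|\xi_i|^2\leq4d$, optional stopping gives $\E J\leq8d/v_0$. Each stage visits at most $2/\beta_1$ distinct points in conditional expectation. So the expected number of distinct points visited up to time $t_J$ is at most $16d/(v_0\beta_1)$.

3. Take $\Gamma$ independent of the walk and of the sets $\Gamma'_i$. It contains one of these points with probability at most $16d\beta/(v_0\beta_1)$. This is at most $\frac15$ if $\beta\leq c_A\beta_1\vt_1$ and $c_A$ is small. So with probability at least $\frac35$, the set $\Gamma$ is $\delta'$-accurate and $\max_{k\leq\tau}|\Phi(X_k)-\Phi(x_1)|\geq a$. Lemma~\ref{lem:walk}(i) gives $\frac35a^2\leq C\delta'$, and \eqref{eq:Delta} completes the proof.
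\end{proof}

\subsection{Proofs for Model B}\label{sec:proofB}

We assume {\bf(A3)}. Let $\pi_n:\Omega\to\Omega_n$ be a nearest point map. We write $\lim_{\mathcal U}$ for limits along a fixed free ultrafilter on $\mathbb N$.

\begin{lemma}\label{lem:limit}
If some sequence of graphs has $\fs_2=0$, then $\Omega$ has a rule satisfying {\bf(R1--4)}.
\end{lemma}

\begin{proof}
Given $S$ and $f$, the map $\pi_n$ is injective on $S$ for large $n$. Let $u_n$ solve \eqref{eq:BVP} with the label $f(s)$ at $\pi_ns$ for each $s\in S$, and set $H_Sf(x)=\lim_{\mathcal U}u_n(\pi_nx)$. This extends $f$ and satisfies {\bf(R1--2)}. If $S\subset T$, then $u_n$ is the harmonic extension of its own values on $\pi_nT$. These values converge along $\mathcal U$ to those of $H_Sf$ on $T$, so the maximum principle gives {\bf(R3)}. Finally, $u_n^{a,b}(y)$ is the probability that the walk from $y$ hits $b$ before $a$. A union bound gives
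\[
|u_n(y)-f(s)|\leq2\max|f|\sum_{s'\in S\setminus\{s\}}u_n^{\pi_ns,\pi_ns'}(y),
\]
and so $\fs_2=0$ implies {\bf(R4)}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rule}]
If $\dim\Omega\leq1$, a rule exists by Theorem~\ref{thm:nospike} and Lemma~\ref{lem:limit}. Suppose that $\dim\Omega\geq2$ and that a rule exists. By {\bf(R1--2)} we can write $H_Sf(x)=\sum_{s\in S}H_S(x,s)f(s)$, where $H_S(x,\cdot)$ is a probability vector. We reach a contradiction in three steps.

1. Let $\cV$ be the set of all functions $H_Sf$. By {\bf(R3)} any finitely many of them can be written with a common set $S$, so $\cV$ is a vector space. It contains the constants and separates points. Its elements are continuous at every $y$, by {\bf(R4)} and the identity $H_Sf=H_{S\cup\{y\}}H_Sf$.

Let $u=H_Sf$. For $S\subset T\subset T'$ we have
\[
H_T|u|\geq|H_Tu|=|u|,\qquad H_T|u|=H_{T'}H_T|u|\geq H_{T'}|u|.
\]
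The net $(H_T|u|)_T$ thus decreases pointwise to $|u|$, and by Dini's theorem it converges uniformly. So the closure of $\cV$ is a vector lattice, and $\cV$ is dense in $C(\Omega)$ by the Stone--Weierstrass theorem. Lemma~\ref{lem:ball} provides a map $F=H_Sf:\Omega\to\R^2$ whose image contains a disc. After scaling, $|F|\leq1$.

2. Let $(z_j)$ be a dense sequence in $\Omega$. For $y\notin S$, the function $H_{S\cup\{y\}}(\cdot,y)$ is continuous and equals $1$ at $y$. Hence $\Omega\setminus S$ is the union of the sets
\[
E_j=\{y\in\Omega\setminus S:H_{S\cup\{y\}}(z_j,y)>\tfrac12\}.
\]
For some $j$, the set $F(E_j)$ has outer Lebesgue measure $\alpha>0$. For every $r>0$ it meets at least $\alpha r^{-2}$ squares of the grid of side $r$. Choose a finite set $Y\subset E_j$ with $|Y|\geq\alpha r^{-2}$ whose points are mapped by $F$ into distinct squares.

3. Let $T=S\cup Y\cup\{z_j\}$. We define a self-avoiding random sequence starting at $X_0=z_j$. If $X_k\in S$, the sequence stays there. Otherwise we set $T_k=T\setminus\{X_0,\dots,X_k\}$ and draw $X_{k+1}$ from $H_{T_k}(X_k,\cdot)$. The sequence reaches $S$ within $|T|$ steps.

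Let $S\subset S'\subset T$ and $u=H_{S'}f'$. Until the sequence enters $S'$ we have $S'\subset T_k$, and so $H_{T_k}u=u$. Thus $u(X_k)$ is a martingale up to the first visit to $S'$. Taking $S'=S$ shows that $F(X_k)$ is a martingale in the unit disc. Taking $S'=S\cup\{y\}$ shows that each $y\in Y$ is visited with probability $H_{S\cup\{y\}}(z_j,y)>\frac12$. So $F(X_k)$ visits at least $\alpha r^{-2}/2$ squares in expectation. For small $r$ this contradicts Proposition~\ref{prop:planar}.
\end{proof}

To get the stated spike heights, we show that a small spike height must be zero.

\begin{lemma}\label{lem:three}
There are numbers $\eta_p>0$, with $\eta_2=\frac12$, and metrics $R_n$ on $\Omega_n$ such that the following hold for distinct $a,b,y\in\Omega_n$.
\begin{enumerate}
\item[(i)] $u_n^{a,b}(y)\leq R_n(a,y)/R_n(a,b)$.
\item[(ii)] If $u_n^{a,b}(y)$ and $u_n^{y,b}(a)$ are at most $\eta<\eta_p$, then $R_n(a,y)\leq\kappa\max\{R_n(a,b),R_n(y,b)\}$, where $\kappa=\kappa(p,\eta)<1$.
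\end{enumerate}
For $p\neq2$ the metric is $R_n(a,b)=\max\{f(b)-f(a):\cE_n(f)\leq1\}=\cE_n(u_n^{a,b})^{-1/p}$.
\end{lemma}

\begin{proof}
For $p=2$, let $h(x,y)$ be the expected hitting time of $y$ from $x$, and let $R_n(x,y)=h(x,y)+h(y,x)$ be the commute time. The function $h(\cdot,a)-h(\cdot,b)+h(a,b)$ is harmonic off $\{a,b\}$, vanishes at $a$, and equals $R_n(a,b)$ at $b$. It is therefore $R_n(a,b)u_n^{a,b}$, a classical identity~\cite[Chapter 2]{AF}. Adding the same identity with $a$ and $y$ exchanged gives
\[
R_n(a,y)=R_n(a,b)\,u_n^{a,b}(y)+R_n(y,b)\,u_n^{y,b}(a).
\]
This proves (i), and (ii) with $\kappa=2\eta$.

For $p\neq2$, (i) follows from the formula for $R_n$. In (ii) we may assume, by symmetry and scaling, that $R_n(y,b)\leq R_n(a,b)=1$. With the norm $\cE_n^{1/p}$, the functions modulo constants form a subspace of an $\ell^p$ space. By the Hahn--Banach theorem, the functionals $f(b)-f(a)$ and $f(b)-f(y)$ extend to elements $e,e'$ of the unit ball of $\ell^{p/(p-1)}$. Testing against the unit vector $u_n^{a,b}$ gives $\|(e+e')/2\|\geq1-\eta/2$. If $\eta_p$ is small enough, uniform convexity yields $R_n(a,y)\leq\|e-e'\|\leq\frac12$.
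\end{proof}

\begin{lemma}\label{lem:improve}
Suppose $\fs_p<\eta_p$. For all $\sigma,\omega>0$ there is $t>0$ such that, for all large $n$,
\[
R_n(a,y)\leq\omega R_n(a,b)\qquad\text{whenever }\dist(a,b)\geq\sigma\text{ and }\dist(a,y)\leq t.
\]
In particular $\fs_p=0$.
\end{lemma}

\begin{proof}
Fix $\eta\in(\fs_p,\eta_p)$. We may assume $\sigma<\frac12\diam\Omega$. Let $D_n(a,t)$ be the $R_n$-diameter of $\Omega_n\cap\overline B(a,t)$. By Lemma~\ref{lem:three}(ii) there is $t=t(\sigma)<\sigma/4$ such that, for large $n$,
\[
R_n(x,y)\leq\kappa\max\{R_n(x,b),R_n(y,b)\}\qquad\text{if }x,y\in\overline B(a,t)\text{ and }\dist(a,b)\geq\sigma/2.
\]
This has two consequences. First, $D_n(a,t)\leq\kappa(D_n(a,t)+R_n(a,b))$, so that $D_n(a,t)\leq\frac\kappa{1-\kappa}R_n(a,b)$ for every such $b$. Second, since $\Omega$ is connected, for large $n$ we can choose $b\in\Omega_n$ with $\sigma/2\leq\dist(a,b)\leq\sigma$. This gives $D_n(a,t(\sigma))\leq\kappa D_n(a,\sigma)$. Apply the first inequality once, and the second $k$ times at successively smaller scales. We obtain the claim with $\omega=\kappa^{k+1}/(1-\kappa)$. Lemma~\ref{lem:three}(i) then gives $\fs_p=0$.
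\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spike}]
If $\fs_2<\frac12$, Lemmas~\ref{lem:improve} and~\ref{lem:limit} give a rule satisfying {\bf(R1--4)}. Then $\dim\Omega\leq1$ by Theorem~\ref{thm:rule}. This proves (i), and also (ii) for $p=2$.

Let $p\neq2$ with $p\leq\dim\Omega$, and suppose that $\fs_p<\eta_p$. Scale the weights so that $\max R_n=1$. By Lemma~\ref{lem:improve} with $\sigma=\frac14\diam\Omega$,
\begin{equation}\label{eq:equi}
\lim_{t\to0}\limsup_{n\to\infty}\max_{\dist(x,y)\leq t}R_n(x,y)=0.
\end{equation}
Hence $R_n(\pi_nx,\pi_ny)$ converges uniformly along $\mathcal U$ to a continuous pseudometric $R$ with maximum $1$. If $R(a,b)=0$ for some $a\neq b$, then the closed set $\{x:R(a,x)=0\}$ is also open, by Lemma~\ref{lem:improve}. It would be all of $\Omega$, which is impossible. So $R$ is a metric.

Let $\cV$ consist of the functions $\lim_{\mathcal U}f_n\circ\pi_n$ for which $\max|f_n|$ and $\cE_n(f_n)$ are bounded. By \eqref{eq:equi} these limits are uniform and continuous. The set $\cV$ is a vector lattice containing the constants, and it separates points because $R$ is a metric. It is therefore dense in $C(\Omega)$. Let $k=\lceil p\rceil\leq\dim\Omega$. By Lemma~\ref{lem:ball} and scaling, there is $F=\lim_{\mathcal U}F_n\circ\pi_n\in\cV^k$ whose image contains a ball $B\subset\R^k$ of radius $2$.

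Let $\varphi\in C_c^\infty(B(0,1))$ equal $1$ near the origin. Choose $n$ with $F_n\circ\pi_n$ so close to $F$ that, for every $z\in B$, the function $\varphi(F_n-z)$ takes both values $0$ and $1$. Its energy is then at least $1$, since $\max R_n=1$. For $\xi,\xi'\in\R^k$ we have
\[
\int_{\R^k}|\varphi(\xi-z)-\varphi(\xi'-z)|^p\,dz\leq|\xi-\xi'|^p\,\|\nabla\varphi\|_{L^p}^p.
\]
Summing over the edges gives
\[
|B|\leq\int_B\cE_n\big(\varphi(F_n-z)\big)\,dz\leq C\|\nabla\varphi\|_{L^p}^p,
\]
with $C$ independent of $n$ and $\varphi$. But points have zero $p$-capacity in $\R^k$ when $1<p\leq k$, so $\|\nabla\varphi\|_{L^p}$ can be made arbitrarily small. This contradiction proves (ii).
\end{proof}

\section{Conclusions}\label{sec:conc}

We have found the best uniform error of Laplacian learning over all graphs built without knowledge of the labeled set. Its order is
\begin{enumerate}
\item $\log m/m$ if $d=2$;
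\item $m^{-1/(d-1)}$ if $d\geq3$ and $\beta\leq n^{-1/d}$;
\item $n^{-2/d}\beta^{-1}+(\log m/m)^{2/d}$ if $d\geq3$ and $\beta>n^{-1/d}$.
\end{enumerate}
The degeneracy at a given label rate can thus be removed by changing the graph, as long as $m\to\infty$. For $d\geq3$ and low label rates this comes at a polynomial loss against the rate $(\log m/m)^{2/d}$, and an optimal graph has a threshold of its own. With finitely many labels in dimension two or more, no graph removes the spikes.

Our lower bounds concern the uniform norm in {\bf Model A} and the worst placement of labels in {\bf Model B}. We have not determined the optimal rate in mean square, which may be better because a graph can then sacrifice accuracy at a small fraction of the points. The analogue of \eqref{eq:main} for $p\neq2$ also remains open.

\appendix
\section{Background Results}\label{sec:app}

The $k$-step transition probabilities of the walk on $r\Z^d$ with steps uniform in $\{-r,0,r\}^d$ satisfy the Gaussian bounds~\cite{HSC}
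\begin{equation}\label{eq:gauss}
\begin{aligned}
p_k(y,y')&\leq Ck^{-d/2}\exp\big(-c|y-y'|^2/(kr^2)\big)&&\text{for }k\geq1,\\
p_k(y,y')&\geq ck^{-d/2}&&\text{for }k\geq C\text{ and }|y-y'|_\infty\leq2r\sqrt k.
\end{aligned}
\end{equation}

\begin{theorem}[{\cite{CNS}; see also \cite{Fig}}]\label{thm:MA}
Let $D$ be a ball and let $f\in C^\infty(\overline D)$ be positive. The problem $\det\nabla^2\Psi=f$ in $D$, $\Psi=0$ on $\partial D$ has a unique convex solution, and $\Psi\in C^\infty(\overline D)$. If $u,v$ are smooth convex functions on a bounded convex domain, with $\det\nabla^2u\geq\det\nabla^2v$ inside and $u\leq v$ on the boundary, then $u\leq v$.
\end{theorem}

\begin{theorem}\label{thm:dim}
Let $\Omega$ be a compact metric space.
\begin{enumerate}
\item[(i)] \cite[Theorem VI.2]{HW} If $\dim\Omega\geq k$, there are a continuous map $F_0:\Omega\to[0,1]^k$, a point $z_0$ and $\delta>0$ such that every continuous map $\Omega\to[0,1]^k$ at uniform distance less than $\delta$ from $F_0$ takes the value $z_0$.
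\item[(ii)] \cite{Luu} There is a compatible metric $\varrho$ whose Assouad dimension is $\dim\Omega$. In particular, for each $s>\dim\Omega$ there is $C$ such that every $\varrho$-ball of radius $R$ contains at most $C(R/r)^s$ points at mutual distance at least $r$, whenever $0<r\leq R$.
\end{enumerate}
\end{theorem}

\begin{lemma}\label{lem:ball}
If $\dim\Omega\geq k$ and $\cV$ is dense in $C(\Omega)$, then the image of some $F\in\cV^k$ contains a ball of $\R^k$.
\end{lemma}

\begin{proof}
The point $z_0$ in Theorem~\ref{thm:dim}(i) lies in the interior of the cube, since $F_0$ can be contracted slightly towards the center. Take $F\in\cV^k$ within $\delta/2$ of $F_0$, and let $|\zeta|<\delta/2$. The nearest point projection of $F-\zeta$ onto the cube is within $\delta$ of $F_0$, so it takes the value $z_0$. As $z_0$ is an interior point, $F$ takes the value $z_0+\zeta$.
\end{proof}

\end{document}
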